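# Periodic Control of Strongly Monotone Switched Systems: A Sharp Growth Law for the Period in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that feedback keeps a positive monotone system bounded and enforces a bounded-global signal temporal logic (STL) formula that favors small states. Once the worst disturbance is lowered by $\epsilon$, an eventually periodic open-loop sequence does the same. The known bound on its period $T(\epsilon)$ has order $\epsilon^{-n(h+1)}$, where $n$ is the state dimension and $h$ is the formula horizon. For strongly monotone, piecewise smooth systems with finitely many control values, we give an explicit finite bound on $\int_1^\infty s^{-2}\log T(e^{-s})\,ds$. Hence $T(\epsilon)=\epsilon^{-o(1)}$ in every dimension, with no stability or contraction hypothesis. The criterion is exact: every nondecreasing growth rate that passes this integral test is met or exceeded by a planar $C^1$ system. We also treat congestion-free control of open traffic networks with rational turning ratios and finitely many rational service rates. There the exponent is zero for rational demand and at most one for demand on a rational line, and the value one occurs. All bounds concern the repeated part of the control sequence, not its initial segment.

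## I. Introduction

Formal synthesis for continuous systems usually relies on a grid, and the number of cells grows exponentially with the dimension. Sadraddini and Belta [1] proposed a way to avoid grids for positive monotone systems with a worst disturbance. They search for a finite control word that leaves the state no higher than it found it, and they repeat this word forever. The resulting controller is a timetable and needs no sensors.

The usefulness of the method depends on how long the word has to be. Theorem 4 of [1] shows that timetables match feedback up to a disturbance margin $\epsilon$, with words of length $O(\epsilon^{-n(h+1)})$. Its proof applies the pigeonhole principle to a grid, so the dimension returns in the guarantee. In the traffic study of [1] the exponent is $212$, although the computed period is $5$. Both [1] and its precursor [2] describe their bounds as conservative.

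We show that the dimension disappears from the exponent for two classes of systems with finite control sets. Our contributions are the following.

1. For strongly monotone, piecewise smooth systems, the least period satisfies
$$\int_1^\infty \frac{\log T(e^{-s})}{s^2}\,ds<\infty, \tag{1}$$
with an explicit bound (Theorem 2). In particular, the margin that must be given up to use a period of at most $p$ decays faster than every power of $1/p$. The class contains sampled irreducible cooperative systems and the running example of [1].
2. Condition (1) is the exact restriction on growth, already for planar $C^1$ systems with one linear predicate (Theorem 3). Thus higher dimensions and longer formulas can affect the constant in (1), but they force no faster order of growth.
3. Traffic networks are not strongly monotone. For open networks with rational turning ratios and service rates, the exponent is at most the dimension of the smallest rational affine subspace that contains the demand (Theorem 4). If a rational demand is raised uniformly, cycles of length at most $p$ come within $p^{-1+o(1)}$ of the largest increase that feedback can tolerate (Corollary 1).

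Sec. II collects background and Sec. III states the problem. Sec. IV develops a general way to build short periodic controls. It is applied to strongly monotone systems in Sec. V and to traffic in Sec. VI.

### Related Work

The closest results are the pigeonhole bounds of [1], [2]. Saoud and Arcak [3] extend the underlying trajectory-based invariance test to further classes of monotone systems. Recent work builds barrier certificates from trajectories [4], constructs pairs of abstractions with a completeness guarantee [5], and accelerates invariant-set iterations [6]. The last two use grids. We know of no earlier bound on the period, for the classes studied here, whose exponent is independent of the dimension.

Our main outside tool comes from ergodic optimization. Bressaud and Quas [7] proved that periodic orbits approximate any subshift at a superpolynomial rate. They also gave examples limiting this rate, as did Collier and Morris [8]. Morris [9] used the result to approximate joint spectral radii. Lemma 3 below is an entropy form of the Bressaud–Quas counting argument, and this form is what yields the integral criterion.

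That argument applies directly when recent controls nearly determine the state, as they do under contraction. Strongly monotone systems need not forget their initial state, and the main new step, Lemma 5, does without this property. It is inspired by the nonordering of limit sets in Hirsch's theory [10] and by the dominance of positive directions used by Poláčik and Tereščák [11].

Queues under a given fixed-time plan are analyzed in [12]. We ask instead how long a cycle is needed to compete with feedback under hard constraints.

## II. Preliminaries

### A. Notation

For vectors or finite signals, $x\preceq y$ means componentwise inequality, and $x\ll y$ means strict inequality in every component. The all-ones vector is $\mathbf 1$. We write $v^+=\max(v,0)$ and $v^-=(-v)^+$, componentwise. A *lower-set* contains, with each of its points, all nonnegative points below it. Logarithms are natural.

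### B. Signal Temporal Logic

As in [1], specifications are *bounded-global* formulas
$$\phi=\varphi_b\wedge \mathbf G_{[\Delta,\infty)}\varphi_g .$$
Here $\varphi_b$ and $\varphi_g$ are negation-free STL formulas with bounded time intervals, and their predicates are $a_\pi^Tx\le b_\pi$ with $a_\pi\succeq0$. The integer $\Delta$ is at least the horizon of $\varphi_b$, and $h$ denotes the horizon of $\varphi_g$.

The *window* of a signal $x$ at time $t$ is $X_t=(x_{t-h},\dots,x_t)$. Windows of $x'$ and $y$ are written $X'_t$ and $Y_t$. A signal satisfies $\phi$ when it satisfies $\varphi_b$ and $X_t\models\varphi_g$ for all $t\ge\Delta+h$.

The finite signals that satisfy a bounded formula of this kind form a closed lower-set, since this property is preserved by finite unions and intersections. We use nothing else about STL.

### C. Minimal Sets and Entropy

We need the following standard facts [13]. A homeomorphism $\sigma$ of a nonempty compact metric space has a *minimal set* $Z$, that is, a nonempty closed invariant set with no proper subset of the same kind. Every forward orbit in $Z$ is dense in $Z$. By compactness, each nonempty open subset of $Z$ is therefore visited with uniformly bounded gaps. The set $Z$ carries an invariant Borel probability measure.

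For finite-valued random variables, $H$ is Shannon entropy and $I(V;V')=H(V)+H(V')-H(V,V')$. If $H_L$ is the entropy of $L$ consecutive symbols of a stationary process, then $H_L/L$ converges to its infimum $\bar H$.

## III. Problem Statement and Approach

Consider $x_{t+1}=f(x_t,u_t,w_t)$, with state in $\mathbb R^n_+$, control in $\mathcal U$ and disturbance in $\mathcal W$. Fix a formula $\phi$, an initial state $x^{\rm in}$ and a box $K=[0,R]^n$ with $R\ge1$. The following assumptions hold throughout.

**Assumption 1.** The set $\mathcal U$ is finite. There is $w^*\in\mathcal W$ such that $f(x,u,w)\preceq f_u(x):=f(x,u,w^*)$ for all $x,u,w$. Each $f_u:\mathbb R^n_+\to\mathbb R^n_+$ is continuous and order preserving.

**Assumption 2.** Some policy, possibly using the whole state history, enforces $\phi$ from $x^{\rm in}$ and keeps the state in $K$ for all disturbances.

We call $x_{t+1}=f_{u_t}(x_t)$ the *maximal system*. The *$\epsilon$-relieved system* is
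$$y_{t+1}=f^\epsilon_{u_t}(y_t),\qquad f_u^\epsilon(y):=(f_u(y)-\epsilon\mathbf 1)^+ ,$$
and its runs are called *$\epsilon$-runs*. If an $\epsilon$-run $y$ and a maximal run $x$ have the same controls and $y_0\preceq x_0$, then
$$y_t\preceq(x_t-\epsilon\mathbf 1)^+\preceq x_t,\qquad t\ge1. \tag{2}$$

Let $\mathcal L$ be the closed lower-set of windows in $K^{h+1}$ that satisfy $\varphi_g$. A run defined beyond time $\Delta+h$, finite or infinite, is *valid* if it starts at $x^{\rm in}$, stays in $K$, satisfies $\varphi_b$, and has all its windows from time $\Delta+h$ onward in $\mathcal L$. Applying the disturbance $w^*$ in Assumption 2 gives an infinite valid maximal run $\bar x$.

**Problem 1.** Let $T(\epsilon)$ be the least $p$ for which some control sequence
$$u_0\cdots u_{k-1}\,(u_k\cdots u_{k+p-1})^\omega$$
produces a valid $\epsilon$-run. Determine how fast $T(\epsilon)$ can grow as $\epsilon\to0$.

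The function $T$ is nonincreasing in $\epsilon$. By monotonicity, a sequence as in Problem 1 enforces $\phi$ against all disturbances with $f(x,u,w)\preceq f^\epsilon_u(x)$. This covers the setting of [1, Theorem 4]. The perturbed maximal system there is our maximal system, and the nominal one lies below our relieved system.

Our approach is to splice together pieces of recurrent maximal runs. We label each piece so that a relieved run can pass from below one piece to below any other piece with the same label. A cycle of labels then gives a periodic control. There may be very many labels, but the length of the shortest cycle is bounded in terms of the information that consecutive labels share.

## IV. From Recurrent Runs to Periodic Controls

### A. Attainable Windows

**Definition 1.** A window $X\in\mathcal L$ is *attainable* if, for every $\epsilon>0$, some finite valid $\epsilon$-run ends with a window $\preceq X$.

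**Lemma 1.** The following hold.

1. The windows of $\bar x$ at times $t>\Delta+h$ are attainable.
2. If one step of the maximal system takes an attainable window to a window in $\mathcal L$, the new window is attainable.
3. The set of attainable windows is closed.

*Proof.* Item 1 follows from (2). For item 2, append the same control and use monotonicity.

For item 3, let $X$ be a limit of attainable windows, so that $X\in\mathcal L$. Given $\epsilon$, choose an attainable $X'$ within $\epsilon/2$ of $X$ in every component. Take a valid $(\epsilon/2)$-run $y'$ that ends below $X'$. The $\epsilon$-run $y$ with the same controls satisfies $y_t\preceq(y'_t-\frac\epsilon2\mathbf 1)^+$ for $t\ge1$. It is valid and ends below $X$. ∎

Let $\mathcal Z\subset(K\times\mathcal U)^{\mathbb Z}$ consist of the two-sided maximal runs $z=(x_t,u_t)_{t\in\mathbb Z}$ whose windows are all attainable. It is compact and invariant under the time shift $\sigma$. It is nonempty because it contains the limit points of the shifts of $\bar x$, taken together with its controls.

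**Lemma 2.** There is a minimal set $Z\subseteq\mathcal Z$ that is *unordered*: no $z,z'\in Z$ satisfy $X'_0\ll X_0$.

*Proof.* If $\mathcal Z$ has periodic points, let $Z$ be a periodic orbit of least period $p_0$. Otherwise let $Z$ be any minimal set and put $p_0=\infty$.

Suppose that $X'_0\ll X_0$ for some $z,z'\in Z$. The forward orbit of $z$ is dense in $Z$, so $X_p\ll X_0$ for some $1\le p<p_0$. Let $y$ be the maximal run that starts with the window $X_0$ and uses the controls $(u_0\cdots u_{p-1})^\omega$. It agrees with $x$ up to time $p$.

Monotonicity gives $Y_{t+p}\preceq Y_t$ for all $t\ge0$. Hence all these windows lie in $\mathcal L$, and they are attainable by Lemma 1. The decreasing limits $\lim_k y_{t+kp}$ form a $p$-periodic maximal run with attainable windows. This contradicts $p<p_0$. ∎

### B. Short Cycles

**Lemma 3.** Let $V,V'$ have the same distribution on a finite set. Draw an edge $v\to v'$ when $\Pr(V=v,V'=v')>0$. This digraph has a cycle, possibly a loop, of length at most $4e^{I(V;V')}$.

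*Proof.* Write $I=I(V;V')$, and suppose that there is no cycle of length at most $g$. Let $V_1,\dots,V_g$ be the stationary Markov chain whose consecutive pairs are distributed as $(V,V')$. Its entropy is $gH(V)-(g-1)I$.

Almost surely the $V_i$ are distinct and induce an acyclic subgraph. An acyclic digraph has at most one Hamiltonian path, so the set $\{V_1,\dots,V_g\}$ determines the sequence.

Let $\pi$ be an independent, uniformly random permutation. The tuple $(V_{\pi(1)},\dots,V_{\pi(g)})$ determines both the original sequence and $\pi$, and each of its entries is distributed as $V$. Therefore
$$gH(V)-(g-1)I+\log g!\le gH(V).$$
Since $g!\ge(g/e)^g$, we obtain $g\le e^{1+I}$. A cycle of length at most $\lfloor e^{1+I}\rfloor+1\le4e^I$ must therefore exist. ∎

Fix a minimal set $Z\subseteq\mathcal Z$ and an invariant probability measure on it.

**Definition 2.** Let $L>h$. A finite-valued Borel map $V$ on $Z$ is an *$(\epsilon,L)$-label* if $V(z)=V(z')$ implies the following:

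1. $u_t=u'_t$ for $0\le t<L$;
2. the $\epsilon$-run with these controls and $y_0=x_0$ satisfies $y_{L-h}\preceq x'_{L-h}$.

By monotonicity, these conditions give $Y_L\preceq X'_L$, also when $y_0\preceq x_0$.

**Proposition 1.** If $V$ is an $(\epsilon,L)$-label, then $T(\epsilon)\le4L\exp I(V;V\circ\sigma^L)$.

*Proof.* Lemma 3 gives a cycle $v_0,\dots,v_{g-1}$ with $g\le4\exp I(V;V\circ\sigma^L)$. With indices taken modulo $g$, choose $z^j\in Z$ such that
$$V(z^j)=v_j,\qquad V(\sigma^Lz^j)=v_{j+1}.$$
Let $X^j_L$ be the window of $z^j$ at time $L$.

Suppose that the current window of an $\epsilon$-run is below $X_L^{j-1}$, and apply the $L$ controls determined by $v_j$. During these steps the run stays below $\sigma^Lz^{j-1}$, so all its windows lie in $\mathcal L$. The runs $\sigma^Lz^{j-1}$ and $z^j$ have the same label, so the final window is below $X_L^j$.

Since $X_L^{g-1}$ is attainable, a valid initial segment ends below it. We can then follow the cycle forever, with period $gL$. ∎

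Let $\iota:Z\to\{1,\dots,N\}$ be a Borel map. Its *itinerary* of length $L$ is
$$W_L(z)=(\iota(z),\iota(\sigma z),\dots,\iota(\sigma^{L-1}z)).$$

**Theorem 1.** Let $C\ge h+1$.

1. If $W_L$ is an $(e^{-s},L)$-label for all $s\ge1$ and all integers $L\ge Cs$, then
$$\int_1^\infty\frac{\log T(e^{-s})}{s^2}\,ds\le2C\log(8N), \tag{3}$$
and $T(\epsilon)=\epsilon^{-o(1)}$.
2. Suppose that for each $s\ge1$ there is a Borel map $c_s$ on $Z$, with $O(e^{ds})$ values, such that $(W_L,c_s)$ is an $(e^{-s},L)$-label for $L=\lceil Cs\rceil$. Then $T(\epsilon)\le\epsilon^{-d-o(1)}$.

*Proof.* Put $H_L=H(W_L)$ and $I_L=I(W_L;W_L\circ\sigma^L)=2H_L-H_{2L}$.

For item 1, the following series of nonnegative terms telescopes:
$$\sum_{k\ge0}2^{-k}I_{2^k}=2\sum_{k\ge0}\left(\frac{H_{2^k}}{2^k}-\frac{H_{2^{k+1}}}{2^{k+1}}\right)\le2\log N .$$
Each $s\ge1$ lies in an interval $(2^{k-1}/C,\,2^k/C]$ with $k\ge0$. For such $s$, Proposition 1 with $L=2^k$ gives
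$$\log T(e^{-s})\le(k+2)\log2+I_{2^k}.$$
The integral of $s^{-2}$ over this interval is $C2^{-k}$. Summing over $k$ gives at most $C(6\log2+2\log N)$, which is (3).

Since $T(e^{-s})$ is nondecreasing in $s$,
$$\frac{\log T(e^{-s})}{s}\le\int_s^\infty\frac{\log T(e^{-r})}{r^2}\,dr\longrightarrow0 .$$

For item 2, put $V_j=(W_L,c_s)\circ\sigma^{jL}$. The variables $V_0,\dots,V_j$ determine $W_{(j+1)L}$, so
$$(j+1)L\bar H\le H(V_0,\dots,V_j)\le H(V_0)+jH(V_1\mid V_0).$$
Letting $j\to\infty$ gives $H(V_1\mid V_0)\ge L\bar H$. Consequently
$$I(V_0;V_1)\le H_L-L\bar H+ds+O(1)=(d+o(1))s .$$
Proposition 1 completes the proof. ∎

**Remark 1.** The repeated word in Proposition 1 takes the window $X_L^{g-1}$ to a window below it, without leaving $\mathcal L$. It is thus an s-sequence for the relieved system in the sense of [1, Theorem 2]. Our upper bounds therefore also apply to the length at which the s-sequence search of [1] succeeds. We do not bound the initial segment needed to reach this window from a prescribed $x^{\rm in}$, whereas the estimate in [1] includes that segment.

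## V. Strongly Monotone Systems

### A. Upper Bound

**Definition 3.** The system is *strongly monotone* on $K$ if there are an integer $m\ge1$ and constants $0<a\le b$ such that every composition $F$ of $m$ maps $f_u$ satisfies
$$a\|v\|_1\mathbf 1\preceq F(x+v)-F(x)\preceq b\|v\|_1\mathbf 1 \tag{4}$$
whenever $v\succeq0$ and $x,x+v\in K$.

This is a uniform version of the classical notion [10]. It concerns the state, unlike the similarly named condition on disturbances in [1]. The constant $b$ may be arbitrarily large.

**Definition 4.** The system is *piecewise smooth* if each $f_u$ is of one of two types. Either it is continuous and affine on each of finitely many convex polyhedra covering $\mathbb R^n_+$, or its components are formed from finitely many $C^1$ functions by maxima and minima.

**Example 1.** Let each $f_u$ be the time-$\tau$ map on $\mathbb R^n_+$ of a $C^1$ vector field whose Jacobians are Metzler and irreducible. The Jacobians of $f_u$ then have positive entries [10, Ch. 4]. By compactness, both definitions hold with $m=1$. The two-mode system in [1, Example 2] is also covered, since its maps are affine with positive matrices.

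The next lemma says that the segment joining two runs with a common itinerary is mapped almost affinely. Its proof is in the Appendix.

**Lemma 4.** Let the system be piecewise smooth, and fix $m\ge1$ and $\eta>0$. There is a finite Borel partition of $K\times\mathcal U$, with a single control value in each cell, that has the following property.

Let two maximal runs in $K$ occupy the same cells at times $t,\dots,t+m-1$. Let $F$ be the composition of the maps used at these times, and put $\delta_j=x'_j-x_j$. Then, for $\lambda\in[0,1]$,
$$\|F(x_t+\lambda\delta_t)-x_{t+m}-\lambda\delta_{t+m}\|_\infty\le\lambda\eta\|\delta_t\|_1 . \tag{5}$$
For a piecewise affine system, one cell for each piece of each mode suffices.

**Theorem 2.** Under Assumptions 1 and 2, let the system be piecewise smooth and strongly monotone on $K$. Let $N$ be the number of cells in Lemma 4 for $\eta=a^2/(4b)$, and put
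$$C=5m\,(b/a)^2(1+\log R)+2m+h+1 .$$
Then
$$\int_1^\infty\frac{\log T(e^{-s})}{s^2}\,ds\le2C\log(8N).$$
In particular, $T(\epsilon)=O(\epsilon^{-\gamma})$ for every $\gamma>0$.

Take the unordered minimal set $Z$ of Lemma 2, and let $\iota(z)$ be the cell containing $(x_0,u_0)$. Theorem 2 then follows from Theorem 1 and the next lemma.

**Lemma 5.** For $s\ge1$ and $L\ge Cs$, the itinerary $W_L$ is an $(e^{-s},L)$-label.

*Proof.* Put
$$\epsilon=e^{-s},\qquad \kappa=\frac{a^2}{4b^2},\qquad J=\left\lceil\frac{\log(R/\epsilon)}{\log(1+\kappa)}\right\rceil .$$
Since $\kappa\le1/4$, we have $\log(1+\kappa)\ge4\kappa/5$. The choice of $C$ therefore gives
$$L\ge(J+1)m+h+1. \tag{6}$$
Let $W_L(z)=W_L(z')$. The controls of the two runs agree on $[0,L)$. Write $\delta_t=x'_t-x_t$.

*Step 1: a fixed fraction of the difference is positive.* We claim that
$$a\|\delta_t^+\|_1\ge2\eta\|\delta_t\|_1,\qquad 0\le t\le L-2m-h. \tag{7}$$
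Compare $x_t$ and $x'_t$ with their componentwise minimum and apply (4) twice. This gives
$$-b\|\delta_t\|_1\mathbf 1\preceq\delta_{t+m}\preceq\big(b\|\delta_t^+\|_1-a\|\delta_t^-\|_1\big)\mathbf 1. \tag{8}$$

Suppose that $b\|\delta_t^+\|_1<a\|\delta_t^-\|_1$. Then $x'_{t+m}\ll x_{t+m}$. The weak order persists up to time $L$, and by (4) it is strict at all times $t+jm\le L$ with $j\ge1$.

The two states cannot coincide at a time $r\in[t+m,L-m]$, since they would still coincide at the next time of the form $t+jm$. Applying (4) at each such $r$ shows that the order is strict throughout $[t+2m,L]$. Thus $X'_L\ll X_L$, which is impossible because $Z$ is unordered.

It follows that $b\|\delta_t^+\|_1\ge a\|\delta_t^-\|_1$. Hence $\|\delta_t\|_1\le(2b/a)\|\delta_t^+\|_1$, which is (7).

*Step 2: the relieved run lies below a geometrically growing part of the segment from $x_t$ to $x'_t$.* Let $y$ be the $\epsilon$-run with $y_0=x_0$ and the common controls. Put $\lambda_j=\min\{1,(1+\kappa)^j\epsilon/R\}$. We show by induction that
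$$y_t\preceq x_t+\lambda_j\delta_t\quad\text{at }t=1+jm,\qquad 0\le j\le J. \tag{9}$$

The point $x_1+\lambda_0\delta_1$ is nonnegative and is at least $x_1-\epsilon\mathbf 1$. So (2) gives the case $j=0$.

Assume (9) for some $j<J$, and write $\lambda=\lambda_j$. We also have $y_t\preceq x_t$. Taking the minimum of the two bounds gives
$$y_t\preceq(x_t+\lambda\delta_t)-\lambda\delta_t^+ ,$$
and the right-hand side lies in $K$. By (6), inequality (7) is available at time $t$. Let $F$ be the composition of the next $m$ maps. Then
$$
\begin{aligned}
y_{t+m}&\preceq F(x_t+\lambda\delta_t)-a\lambda\|\delta_t^+\|_1\mathbf 1 &&\text{by (4)}\\
&\preceq x_{t+m}+\lambda\delta_{t+m}-\lambda\eta\|\delta_t\|_1\mathbf 1 &&\text{by (5), (7)}\\
&\preceq x_{t+m}+(1+\kappa)\lambda\,\delta_{t+m} &&\text{by (8) and }\eta=\kappa b .
\end{aligned}
$$
A convex combination of this bound and $y_{t+m}\preceq x_{t+m}$ proves (9) for $j+1$.

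Finally, $\lambda_J=1$, so $y_{1+Jm}\preceq x'_{1+Jm}$. By (6) and monotonicity, $y_{L-h}\preceq x'_{L-h}$. ∎

The proof does not bring $x_t$ and $x'_t$ close to each other. The relieved run ends up below both, however far apart they remain.

**Remark 2.** The bound in Theorem 2 does not depend on the predicates or the initial state. For switched affine systems one may take $N=|\mathcal U|$, so $n$ does not appear in it explicitly. In general, $N$, $m$ and $b/a$ may depend on $n$.

The theorem also has a nonasymptotic reading. The set of $s\ge1$ with $T(e^{-s})>e^{\gamma s}$ has measure at most $2C\log(8N)/\gamma$ with respect to $ds/s$. The theorem does not locate these exceptional scales.

**Remark 3.** Suppose that $f_u(x)=A_ux+w_u$, where $A_u$ is nonnegative and $w_u\succeq c\mathbf 1$ with $c>0$. Then strong monotonicity is not needed. On $Z$ we have $A_{u_t}x_t\preceq(1-c/R)x_{t+1}$. Two runs with common controls therefore satisfy
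$$x_t-x'_t\preceq A_{u_{t-1}}\cdots A_{u_0}x_0\preceq(1-c/R)^tR\,\mathbf 1 .$$
By (2), control words are labels. Hence (3) holds with $N=|\mathcal U|$ and $C=(R/c)(1+\log R)+h+1$.

### B. Sharpness

**Theorem 3.** For a nondecreasing function $\Gamma:[1,\infty)\to[0,\infty)$, the following are equivalent.

1. $\int_1^\infty s^{-2}\Gamma(s)\,ds<\infty$.
2. Some system and formula satisfying the hypotheses of Theorem 2 have $\log T(e^{-s})\ge\Gamma(s)$ for all large $s$.
3. This happens for a strongly monotone $C^1$ system with $n=2$, four control values and $\phi=\mathbf G_{[0,\infty)}(x_{[1]}+x_{[2]}\le4)$, satisfying Assumptions 1 and 2.

*Proof.* Item 3 implies item 2, which implies item 1 by Theorem 2. Assume item 1. We first build a control sequence whose short subwords reveal the time modulo a large number. We then build a system that forces these subwords.

*Step 1: the control sequence.* The construction is of Toeplitz type [14]. Let $g_k=\lceil\Gamma(2^{k+5})/\log2\rceil$. Item 1 implies $\sum_kg_k2^{-k}<\infty$. Choose $k_0\ge1$ with $\sum_{k\ge k_0}g_k2^{-k}\le1$.

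For $k=k_0,k_0+1,\dots$, reserve $g_k$ residue classes modulo $2^k$, disjoint from all classes reserved earlier. This is possible because the earlier classes occupy $\sum_{k_0\le j<k}g_j2^{k-j}\le2^k-g_k$ residues.

Define $\beta\in\{0,1\}^{\mathbb Z}$ as follows. In each block $[i2^k,(i+1)2^k)$, write the $g_k$ binary digits of $i\bmod2^{g_k}$ in the positions reserved at level $k$. Put zero in the positions that are never reserved. Let $\alpha_t$ be the parity of the $2$-adic valuation of $t$, with $\alpha_0=0$. Set
$$\bar u_t=2\alpha_t+\beta_t\in\{0,1,2,3\}.$$

For $k\ge k_0$, the word $\bar u_t\cdots\bar u_{t+2^{k+1}-1}$ determines $t$ modulo $2^{k+g_k}$. To see this, suppose that the same word occurs at $t'$ and that $t'-t$ has valuation $j<k$. Some $0\le i<2^{k+1}$ gives $t+i$ valuation $j+1$. Then $t'+i$ has valuation $j$, so $\alpha_{t+i}\ne\alpha_{t'+i}$, a contradiction.

The word thus determines $t$ modulo $2^k$. It also contains a complete aligned block of length $2^k$, whose reserved digits give the block index modulo $2^{g_k}$. This proves the claim. We call $t\bmod2^{k+g_k}$ the *phase* of the word.

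*Step 2: the system.* Put $\bar\xi_t=\sum_{i\ge1}8^{-i}\bar u_{t-i}$, and let $E\subset[0,3/7]$ be the closure of $\{\bar\xi_t:t\in\mathbb Z\}$. Define $\rho=0$ on $E'=E\cup(-\infty,-1]\cup[2,\infty)$. On each complementary interval $(e_1,e_2)$, put
$$\rho=\frac{\psi^2}4,\qquad\psi(\xi)=\frac{(\xi-e_1)(e_2-\xi)}{e_2-e_1}.$$
We have $\psi\le1/2$, $|\psi'|\le1$ and $\frac12\operatorname{dist}(\xi,E')\le\psi\le\operatorname{dist}(\xi,E')$. Hence $\rho$ is $C^1$ with $|\rho'|\le1/4$, and $\rho(\xi)\ge\operatorname{dist}(\xi,E)^2/16$ on $[0,3/7]$.

In the coordinates $r=x_{[1]}+x_{[2]}$ and $\xi=x_{[1]}-x_{[2]}$, define the maximal system by
$$r_{t+1}=\frac{r_t}2+2+\rho(\xi_t),\qquad \xi_{t+1}=\frac{\xi_t+u_t}8 .$$
In the original coordinates, every Jacobian entry has the form $\frac14\pm\frac12\rho'\pm\frac1{16}$ and lies in $[\frac1{16},\frac7{16}]$. So (4) holds with $m=1$. Both components of $f_u$ are at least $13/16$ on $\mathbb R^2_+$.

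Take $R=4$ and start from $r_0=4$, $\xi_0=\bar\xi_0$. The controls $\bar u$ keep $r_t=4$, so Assumption 2 holds.

*Step 3: the period.* Let $\epsilon=e^{-s}$ with $2^{k+4}\le s<2^{k+5}$ and $k\ge k_0$. Consider any infinite valid $\epsilon$-run, with controls $u$. The relief subtracts $2\epsilon$ from $r$ at each step and does not change $\xi$. By induction $r_t\ge4-4\epsilon$. The constraint $r_{t+1}\le4$ then forces $\rho(\xi_t)\le4\epsilon$.

Put $M=2^{k+1}+1$. Since $s\ge2(M+2)\log8$,
$$\operatorname{dist}(\xi_t,E)\le8\sqrt\epsilon\le8^{-M-1}.$$
Two base-$8$ expansions with digits in $\{0,1,2,3\}$ that differ within the first $M$ places are at least $\frac478^{-M}$ apart. For $t\ge M$, the first $M$ digits of $\xi_t$ are $u_{t-1},\dots,u_{t-M}$. Therefore every subword of $u$ of length $M$ occurs in $\bar u$.

Consecutive subwords of $u$ of length $M-1$ thus have consecutive phases. Any eventual period of $u$ is divisible by $2^{k+g_k}$, and
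$$\log T(e^{-s})\ge g_k\log2\ge\Gamma(2^{k+5})\ge\Gamma(s). \qquad ∎$$

**Example 2.** A planar system can require
$$T(\epsilon)\ge\epsilon^{-1/(\log\log(1/\epsilon))^2}$$
for all small $\epsilon$. No system covered by Theorem 2, in any dimension, requires $T(\epsilon)\ge\epsilon^{-1/\log\log(1/\epsilon)}$ for all small $\epsilon$.

In the construction above $T(\epsilon)\to\infty$, so no eventually periodic control works at margin zero. The word "almost" in the necessity result of [1] cannot be removed, even under strong monotonicity.

## VI. Application to Traffic Management

### A. Model

We use the network model of [1, Sec. VII], with $n$ links. Let $P_{lk}$ be the fraction of the outflow of link $l$ that enters link $k$, and put $B=\mathrm{Id}-P^T$. The network is *open* if the spectral radius of $P$ is less than one, which means that an exit can be reached from every link.

We identify a control with its vector $u$ of service rates. Let $\bar q_l$ be the saturation flow of link $l$. Then $u_{[l]}$ is $0$ or $\bar q_l$ at a signal, $\bar q_l$ on a freeway link, and the smaller of $\bar q_l$ and the metering rate on a ramp. By Assumption 1, each meter has finitely many rates. Continuous metering, which [1] allows, is not covered.

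On the congestion-free set $\Pi$ of [1], the maximal system is
$$f_u(x)=x-B\min(x,u)+w^*, \tag{10}$$
where $w^*\succeq0$ is the largest demand. This map is continuous and order preserving on all of $\mathbb R^n_+$. We take $\phi$ to require $x_t\in\Pi$ at all times, so valid runs of (10) are runs of the traffic model. Condition (4) fails in general, because a red or saturated link passes no perturbation downstream.

### B. Cycle Length

An affine subspace is *rational* if it is defined by linear equations with rational coefficients. Let $d(w^*)$ be the least dimension of a rational affine subspace that contains $w^*$.

**Theorem 4.** Consider an open network satisfying Assumptions 1 and 2, in which $P$ and all $u\in\mathcal U$ are rational. Then
$$T(\epsilon)\le\epsilon^{-d(w^*)-o(1)} .$$
If $w^*$ is rational, then (1) holds as well. The $o(1)$ term depends on the instance.

*Proof.* Let $Z\subseteq\mathcal Z$ be minimal, and write $d=d(w^*)$. Let $D_t$ be the diagonal $0$–$1$ matrix marking the links with $x_{[l],t}<u_{[l],t}$. Put $\iota(z)=(u_0,D_0)$.

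Call a link *draining* if it is marked at time $0$ in some run of $Z$, and *saturated* otherwise. Denote these two sets of links by $\mathcal D$ and $\mathcal S$. On $Z$, the outflow of a saturated link always equals its service rate. Being marked is an open condition on $Z$. Hence there is $\ell$ such that, in every run of $Z$, each draining link is marked at least once in any $\ell$ consecutive steps.

Let $W_L(z)=W_L(z')$ and put $\delta_t=x'_t-x_t$. Then (10) gives $\delta_{t+1}=(\mathrm{Id}-BD_t)\delta_t$ for $0\le t<L$.

*Step 1: draining links forget their initial state.* Since $D_t$ vanishes on $\mathcal S$, the subvector $(\delta_t)_{\mathcal D}$ evolves on its own. Its transition matrices are
$$M_t=\mathrm{Id}-D_t+P_{\mathcal D\mathcal D}^TD_t ,$$
with $D_t$ restricted to $\mathcal D$, and they are nonnegative. Define $e_0=|(\delta_0)_{\mathcal D}|$ and $e_{t+1}=M_te_t$. Then $|(\delta_t)_{\mathcal D}|\preceq e_t$.

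Put $\tau=(\mathrm{Id}-P_{\mathcal D\mathcal D})^{-1}\mathbf 1\succeq\mathbf 1$. A direct computation gives
$$\tau^Te_{t+1}=\tau^Te_t-\mathbf 1^TD_te_t .$$
A component of $e_t$ cannot decrease until its link is marked. Therefore, for $t+\ell\le L$,
$$\tau^Te_{t+\ell}\le\tau^Te_t-\mathbf 1^Te_t\le(1-1/\|\tau\|_\infty)\,\tau^Te_t .$$
Thus $(\delta_t)_{\mathcal D}$ decays exponentially on $[0,L]$, uniformly over $z$, $z'$ and $L$.

*Step 2: saturated links have few degrees of freedom.* The vector $B^{-1}x$ is the usual workload of a flow network. Put $\zeta(x)=(B^{-1}x)_{\mathcal S}$. Along every run of $Z$,
$$\zeta(x_{t+1})=\zeta(x_t)-(u_t)_{\mathcal S}+\zeta(w^*). \tag{11}$$
In particular, $\zeta(\delta_t)$ is constant on $[0,L]$.

Write $w^*\in w^0+E_0$, where $w^0$ is rational and $E_0$ is a rational linear subspace of dimension $d$. Then $E=\zeta(E_0)$ is rational and has dimension at most $d$. Let $Q$ be a common denominator of the entries of $\zeta(w^0)$ and of all controls. Fix one run $\hat z\in Z$. By (11), all values $\zeta(\hat x_t)$ lie in
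$$\zeta(\hat x_0)+E+Q^{-1}\mathbb Z^{\mathcal S}. \tag{12}$$

An integer matrix with kernel $E$ maps (12) to a translate of a lattice. Hence (12) is closed, and each bounded part of it lies in finitely many translates of $E$. The orbit of $\hat z$ is dense in $Z$, so (12) contains $\zeta(x_0)$ for every $z\in Z$. For each $r\in(0,1)$, these values can therefore be partitioned into $O(r^{-d})$ Borel sets of diameter at most $r$.

*Step 3: the label.* The linear map $x\mapsto(x_{\mathcal D},\zeta(x))$ is injective. Indeed, if both parts vanish, then $v=B^{-1}x$ vanishes on $\mathcal S$ and satisfies $(\mathrm{Id}-P_{\mathcal D\mathcal D}^T)v_{\mathcal D}=0$, so $v=0$. Thus there is $c\ge1$ with
$$\|\delta\|_\infty\le c\,\big(\|\delta_{\mathcal D}\|_\infty+\|\zeta(\delta)\|_\infty\big)\qquad\text{for all }\delta\in\mathbb R^n.$$
If $\mathcal D$ or $\mathcal S$ is empty, the corresponding term and step are omitted.

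For $\epsilon=e^{-s}$, let $c_s(z)$ be the set containing $\zeta(x_0)$ in the partition of Step 2 with $r=\epsilon/(2c)$. By Steps 1 and 2, there is a constant $C\ge h+1$ such that, for $s\ge1$ and $L\ge Cs$, equality of $(W_L,c_s)$ implies $\|\delta_{L-h}\|_\infty\le\epsilon$. Then (2) gives
$$y_{L-h}\preceq(x_{L-h}-\epsilon\mathbf 1)^+\preceq x'_{L-h}.$$
So $(W_L,c_s)$ is an $(\epsilon,L)$-label, and item 2 of Theorem 1 applies.

If $d=0$, then $\zeta(x_0)$ takes finitely many values on $Z$. We add this value to the symbol $\iota$ and apply item 1 instead. ∎

Even with rational data, the largest demand that feedback can tolerate is not known in advance to be rational. It does, however, lie on a rational line, and this is enough.

**Corollary 1.** Consider an open network with rational $P$ and finite rational $\mathcal U$. Let its demand be $w^0+\theta\mathbf 1$, where $w^0\succeq0$ is rational. Let $\theta^*$ be the supremum of the $\theta\ge0$ for which Assumption 2 holds, and suppose that $\theta^*>0$. Let $\theta_p$ be the corresponding supremum for open-loop sequences with eventual period at most $p$. Then
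$$\theta^*-\theta_p\le p^{-1+o(1)} .$$
If $\theta^*$ is rational, then $\theta^*-\theta_p=O(p^{-k})$ for every $k$.

*Proof.* The state must stay in $K$, so $\theta^*\le R$. Take control sequences with valid maximal runs for parameters tending to $\theta^*$. Since $\mathcal U$ is finite, a subsequence converges termwise. Continuity and closedness show that the limit gives a valid run at $\theta^*$.

Apply Theorem 4 to $w^*=w^0+\theta^*\mathbf 1$. Here $d(w^*)\le1$, and $d(w^*)=0$ if $\theta^*$ is rational. For $\epsilon\le\theta^*$, the relieved system is the network with parameter $\theta^*-\epsilon$. Hence $T(\epsilon)\le p$ implies $\theta_p\ge\theta^*-\epsilon$. Both estimates follow. ∎

For a network and formula of the size studied in [1], with $n=53$ and $h=3$, the pigeonhole estimate gives only $\theta^*-\theta_p=O(p^{-1/212})$.

### C. Case Study: One Intersection

**Proposition 2.** There is a two-link network satisfying the hypotheses of Theorem 4, with $d(w^*)=1$, for which
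$$\limsup_{\epsilon\to0}\frac{\log T(\epsilon)}{\log(1/\epsilon)}=1 .$$

*Proof.* Take $P=0$, $\mathcal U=\{(1,0),(0,1)\}$ and $w^*=(\alpha,1-\alpha)$, where $\alpha\in(0,1)$ is a Liouville number. Let $R=2$, $x^{\rm in}=(1,1)$ and $\phi=\mathbf G_{[0,\infty)}(x_{[1]}+x_{[2]}\le2)$. In the maximal system, serving a longest queue keeps the total equal to $2$. Hence Assumption 2 holds, and Theorem 4 bounds the limit superior by $1$.

Let $\epsilon<\min(\alpha,1-\alpha)$, and suppose that a cycle of length $p$ serves the first link $j$ times. Bounded queues require $j\ge p(\alpha-\epsilon)$ and $p-j\ge p(1-\alpha-\epsilon)$. Thus $|\alpha-j/p|\le\epsilon$.

For each $k$, choose integers $j_k$ and $p_k\ge2$ with
$$0<2\epsilon_k:=|\alpha-j_k/p_k|\le p_k^{-k}.$$
At margin $\epsilon_k$ we must have $j/p\ne j_k/p_k$, so $1/(pp_k)\le3\epsilon_k$. Therefore $T(\epsilon_k)\ge\frac13\epsilon_k^{-1+1/k}$ for all large $k$. ∎

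This system is monotone and piecewise affine. It therefore also shows that strong monotonicity cannot be dropped from Theorem 2.

## VII. Conclusion and Future Work

For strongly monotone, piecewise smooth systems with finitely many controls, the period needed to match feedback at margin $\epsilon$ obeys the integral law (1). The law is the same in every dimension and is sharp in the plane. For open traffic networks with rational turning ratios and finitely many rational service rates, the exponent is bounded by an arithmetic property of the demand, whatever the number of links.

Several questions remain open. The extremal systems of Theorem 3 are not piecewise affine, and a faster rate may hold in the piecewise affine case. We do not know whether Theorem 4 is sharp for $d(w^*)\ge2$, or whether the exponent in Corollary 1 can be improved. Continuous controls would require another argument. Finally, our results show that short periods exist, but they do not give an efficient algorithm for finding them.

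## Appendix

*Proof of Lemma 4.* Choose a box that contains $K$ and its images under all compositions of at most $m$ maps $f_u$. Let $M\ge1$ be a common Lipschitz constant of the $f_u$ on this box, for both $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Put $\eta'=\eta/(mM^{m-1})$.

For each $u$, we first partition $K$ so that points $x$ and $x'=x+\delta$ in the same cell satisfy
$$\|f_u(x+\lambda\delta)-(1-\lambda)f_u(x)-\lambda f_u(x')\|_\infty\le\lambda\eta'\|\delta\|_1,\qquad\lambda\in[0,1]. \tag{13}$$

If $f_u$ is piecewise affine, assign each point to the first polyhedron that contains it. The left-hand side of (13) is then zero.

Otherwise, let $g=(g_1,\dots,g_r)$ list the $C^1$ functions from which $f_u$ is formed. Divide $K$ into small boxes on which each $\nabla g_i$ varies by at most $\eta'$ in the maximum norm. Refine this partition by the signs of all differences $g_i-g_j$. For $x,x'$ in one cell, the mean value theorem on $[x,x+\lambda\delta]$ and on $[x,x']$ gives
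$$\|g(x+\lambda\delta)-(1-\lambda)g(x)-\lambda g(x')\|_\infty\le\lambda\eta'\|\delta\|_1 .$$
The entries of $g(x)$ and $g(x')$ are ordered in the same way. Hence any expression in maxima and minima is affine on the segment joining these two vectors. Such an expression is also $1$-Lipschitz in the maximum norm, and (13) follows.

Now consider two runs as in the lemma. Put $p_0=x_t+\lambda\delta_t$ and $p_{j+1}=f_{u_{t+j}}(p_j)$, and let
$$e_j=\|p_j-x_{t+j}-\lambda\delta_{t+j}\|_\infty .$$
Then $e_0=0$, and (13) gives
$$e_{j+1}\le Me_j+\lambda\eta'\|\delta_{t+j}\|_1\le Me_j+\lambda\eta'M^j\|\delta_t\|_1 .$$
Therefore $e_m\le\lambda\eta'mM^{m-1}\|\delta_t\|_1=\lambda\eta\|\delta_t\|_1$, which is (5). ∎
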